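# A Short Proof of the Sanov and PAC Sublevel-set Bounds by Exchangeability

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the probably approximately correct (PAC) sublevel-set bound of Tope and Morris, which controls the Kullback-Leibler (KL) divergence between an empirical probability mass function (*pmf*) and the true *pmf*. Each sample is assigned a ratio: its empirical frequency on arrival, divided by its probability. We average this ratio once given the past and once given the final empirical *pmf*, and the inequalities of Jensen and Markov finish the proof. The argument needs no covering of the probability space, no binomial tail bound, and no induction on the alphabet. It gives the theorem with its stated constants, shows that its $\log\log N$ term can be dropped, and also recovers Agrawal's moment generating function bound.**

## I. INTRODUCTION

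Let $Y_1,\ldots,Y_N$ be independent and identically distributed (i.i.d.) random variables with *pmf* $\mathbf w$ on a finite set $\mathcal Y$ of size $K$. For $1\le n\le N$, the empirical *pmf* $\hat{\mathbf w}^{(n)}$ of the first $n$ samples has entries

$$\hat w^{(n)}_y\triangleq\frac1n\sum_{i=1}^n \mathbb 1_{\{Y_i=y\}},\qquad y\in\mathcal Y, \tag{1}$$

and $\hat{\mathbf w}\triangleq\hat{\mathbf w}^{(N)}$ is that of the whole sample.

The KL divergence is $D(\mathbf v\|\mathbf w)\triangleq\sum_y v_y\ln(v_y/w_y)$, where terms with $v_y=0$ vanish. It is convex in $\mathbf v$ because $x\ln x$ is convex. Its sublevel-sets in the space $\mathcal P_{\mathcal Y}$ of all *pmf*s are

$$\Gamma_\xi(\mathbf w)\triangleq\{\mathbf v\in\mathcal P_{\mathcal Y}: D(\mathbf v\|\mathbf w)\le\xi\}. \tag{2}$$

Given $\delta\in(0,1]$, the problem is to find a small $\xi$, not depending on $\mathbf w$, for which

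$$\mathbb P\{\hat{\mathbf w}\notin\Gamma_\xi(\mathbf w)\}\le\delta. \tag{3}$$

The main theorem of Tope and Morris [1, Theorem V.1] supplies an explicit $\xi$ of order $\log(\log N)/N$.

Section II reviews the known routes to that theorem. Section III proves an exponential moment bound, which is the only substantial step. Section IV converts it into a Sanov bound, and Section V obtains the theorem of [1] by fixing one parameter. No result from the references is used in the proofs.

## II. PREVIOUS WORK

Tope and Morris [1] divide the probability space into cells, attach a halfspace to each cell, and take a union bound. This improves on the $O(\log(N)/N)$ rate of the method of types [2, Ch. 11], which Mardia et al. [3] had also sharpened.

Agrawal [4] is the closest earlier work. He proved

$$\mathbb E\, e^{sD(\hat{\mathbf w}\|\mathbf w)}\le(1-s/N)^{-(K-1)},\qquad 0\le s<N, \tag{4}$$

which already implies the theorem of [1], with rate $O(1/N)$. His proof reduces to $K=2$ and then evaluates a polynomial upper bound through two combinatorial lemmas. Guo and Richardson [5] extended the polynomial calculation to all $K$. Agrawal [6] later gave another reduction to the binomial, using negative association.

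The simplest earlier route that we know is indicated in [4, Proposition II.2 and Remark 3]. It loses a factor $2^{(K-1)s/N}$ in eq. 4, which the theorem of [1] can absorb. One proves the Chernoff-Hoeffding bound for the binomial, inverts it on each side of the mean, and integrates the tail to bound an exponential moment. One then inducts on $K$, using the chain rule for KL divergence and the conditional law of a multinomial. We replace all of these stages by two conditional averages, eqs. 7 and 9.

Both averages have precedents. Eq. 7 is the martingale property of the likelihood ratio of Laplace's add-one rule. Jonsson et al. [7] use such mixture martingales for a time-uniform bound of order $\log(N)/N$. Eq. 9 rests on the reverse submartingale property of convex functions of the empirical *pmf*; see Manole and Ramdas [8, Theorem 4]. Wasserman, Ramdas and Balakrishnan [9] withhold part of the sample from a likelihood ratio, as we do. Averaging over permutations inside an exponential moment goes back at least to Hoeffding [10]. Our contribution is to combine these ideas into the proof below, which we have not found in the literature.

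## III. EXPONENTIAL MOMENT BOUND

**Theorem III.1** *Exponential Moment Bound*

*For all integers $0\le M<N$,*

$$\mathbb E\, e^{(N-M)D(\hat{\mathbf w}\|\mathbf w)}\le\prod_{n=M+1}^N\left(1+\frac{K-1}{n}\right)\le\left(\frac{N+1}{M+1}\right)^{K-1}. \tag{5}$$

*Proof.* Theorem III.1

Define the ratios

$$R_n\triangleq\frac{\hat w^{(n)}_{Y_n}}{w_{Y_n}},\qquad 1\le n\le N, \tag{6}$$

which are positive and finite with probability one.

First we condition on the past. If $y$ occurs $c_y$ times among $Y_1,\ldots,Y_{n-1}$, then $\sum_y c_y=n-1$, and so

$$\mathbb E[R_n\mid Y_1,\ldots,Y_{n-1}]=\sum_{y:\,w_y>0}w_y\,\frac{c_y+1}{n\,w_y}\le 1+\frac{K-1}{n}. \tag{7}$$

Next we condition on the pair $(\hat{\mathbf w}^{(n)},\hat{\mathbf w})$. Permuting the first $n$ samples changes neither this pair nor the law of the sample. Hence $Y_1,\ldots,Y_n$ have the same conditional *pmf*, which by eq. 1 must be $\hat{\mathbf w}^{(n)}$. This gives

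$$\mathbb E[\ln R_n\mid\hat{\mathbf w}^{(n)},\hat{\mathbf w}]=D(\hat{\mathbf w}^{(n)}\|\mathbf w). \tag{8}$$

By the same symmetry, given $\hat{\mathbf w}$ alone every sample has *pmf* $\hat{\mathbf w}$, so $\mathbb E[\hat{\mathbf w}^{(n)}\mid\hat{\mathbf w}]=\hat{\mathbf w}$. Averaging eq. 8 and using the convexity of $D(\cdot\|\mathbf w)$, we get

$$\mathbb E[\ln R_n\mid\hat{\mathbf w}]\ge D(\hat{\mathbf w}\|\mathbf w). \tag{9}$$

Now we sum eq. 9 over $n=M+1,\ldots,N$ and apply Jensen's inequality:

$$e^{(N-M)D(\hat{\mathbf w}\|\mathbf w)}\le e^{\mathbb E[\ln(R_{M+1}\cdots R_N)\mid\hat{\mathbf w}]}\le\mathbb E[R_{M+1}\cdots R_N\mid\hat{\mathbf w}]. \tag{10}$$

Take expectations. Since $R_n$ depends only on $Y_1,\ldots,Y_n$, eq. 7 removes the factors one at a time, starting from $R_N$. This proves the first inequality of eq. 5. The second follows from $1+\frac{K-1}{n}\le\left(\frac{n+1}{n}\right)^{K-1}$ by telescoping. □

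## IV. SANOV BOUND

Theorem III.1 bounds the probability of an arbitrary region, convex or not.

**Theorem IV.1** *Sanov Bound*

*Let $A\subset\mathcal P_{\mathcal Y}$ and $\xi\ge0$ satisfy $D(\mathbf v\|\mathbf w)\ge\xi$ for every $\mathbf v\in A$. Then, for all integers $0\le M<N$,*

$$\mathbb P\{\hat{\mathbf w}\in A\}\le\left(\frac{N+1}{M+1}\right)^{K-1}e^{-(N-M)\xi}. \tag{11}$$

*Proof.* Theorem IV.1

When $\hat{\mathbf w}\in A$, the random variable in eq. 5 is at least $e^{(N-M)\xi}$. Apply Markov's inequality. □

The choice $M=0$ is the classical Sanov bound, and the proof shows where its polynomial prefactor comes from. Every ratio $R_n$ contributes the same amount $\xi$ to the exponent, but it costs a factor $1+(K-1)/n$. The early ratios are therefore the expensive ones, and omitting a fixed fraction of them leaves a prefactor that is bounded in $N$.

## V. SUBLEVEL-SET BOUND

We now omit the first third of the ratios. The second assertion below is [1, Theorem V.1], whose formula is defined only for $N\ge2$.

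**Theorem V.1** *Sublevel-set Bound*

*For every $N\ge1$, every pmf $\mathbf w$ on $K$ symbols, and every $\delta\in(0,1]$, we have $\mathbb P\{\hat{\mathbf w}\notin\Gamma_\xi(\mathbf w)\}\le\delta$ whenever*

$$\xi\ge\frac{3}{2N}\left((K-1)\ln3+\ln\frac1\delta\right). \tag{12}$$

*In particular, the conclusion holds whenever $N\ge2$ and*

$$\xi\ge\frac1N\left(\frac12\ln(2K)-\frac32\ln\frac\delta2+K\ln\Big(\log_2\log_2N+\kappa_1\sqrt K+\log_2(\kappa_2K)+2\Big)\right), \tag{13}$$

*where $\kappa_1=2\sqrt{24}\,(1+\sqrt2)$ and $\kappa_2=24$.*

*Proof.* Theorem V.1

Set $M=\lfloor N/3\rfloor$, so that $N-M\ge2N/3$ and $N+1\le3(M+1)$. Theorem IV.1, applied to the complement of $\Gamma_\xi(\mathbf w)$, gives

$$\mathbb P\{\hat{\mathbf w}\notin\Gamma_\xi(\mathbf w)\}\le3^{K-1}e^{-2N\xi/3}, \tag{14}$$

which is at most $\delta$ under eq. 12.

In eq. 13, the logarithm multiplied by $K$ has argument at least $\kappa_1>6>3^{3/2}$. The other two terms sum to at least $\frac32\ln(1/\delta)$. Thus eq. 13 implies eq. 12. □

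The right side of eq. 14 equally bounds the probability of any region $A$ in Theorem IV.1. This gives the improved Sanov theorem stated as a corollary in [1].

For the example of [1], with $K=10$ and $\delta=0.01$, the threshold for $N\xi$ in eq. 12 is below $22$. The threshold in eq. 13 is above $53$ for every $N\ge2$.

*Remark (not needed for Theorem V.1).* The same argument proves Agrawal's bound, eq. 4, for every real $s\in[0,N)$. Write $s=N-M+\theta$ with an integer $1\le M\le N$ and $0\le\theta<1$. As in eq. 10, we obtain $\mathbb E\,e^{sD(\hat{\mathbf w}\|\mathbf w)}\le\mathbb E[R_M^\theta R_{M+1}\cdots R_N]$. Concavity gives $\mathbb E[R_M^\theta]\le(\mathbb E R_M)^\theta$, so eq. 7 and $\ln(1+x)\le x$ yield

$$\ln\mathbb E\,e^{sD(\hat{\mathbf w}\|\mathbf w)}\le(K-1)\left(\frac\theta M+\sum_{n=M+1}^N\frac1n\right)\le(K-1)\int_{M-\theta}^N\frac{du}{u}=(K-1)\ln\frac{N}{N-s}. \tag{15}$$

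## VI. CONCLUSIONS

The sublevel-set bound of [1] follows from averaging the ratios $R_n$ in two ways. Given the past, the unknown *pmf* cancels. Given the empirical *pmf*, symmetry produces the KL divergence. Leaving out the first third of the ratios then gives the rate $O(1/N)$ and matches the coefficient $3/2$ of $\ln(1/\delta)$ in [1].

The gain is in the proof, since eq. 12 also follows from [4] and its constants are not optimal. For fully supported $\mathbf w$, the large-$N$ limit of the left side of eq. 4 at fixed $s/N$ has exponent $(K-1)/2$ in place of $K-1$ [4, Theorem III.3]. Narrowing that gap by this method would require recovering some of the loss in the two uses of convexity, eqs. 9 and 10.
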